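# On the Width of Minimisers in Overparametrised Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinitely wide shallow ReLU networks have only finitely supported minimisers when the regularisation weight is effectively strictly convex. For $n$ inputs in $\mathbb R^d$, the argument of de Dios and Bruna allows order $n^d$ neurons, whichever weight is used, although some minimiser always has at most $n$.

We ask how the true number depends on the weight, and find that the two weights which motivated this theory are among the least sparse in their class. For weight decay the largest minimiser has $(\Theta(n/d))^d$ neurons, uniformly for $n\ge 17d$. The label-noise weight of de Dios and Bruna also reaches order $n^d$ in every fixed dimension. Perturbing the data does not remove the phenomenon: for weight decay and odd $d\ge 9$, order $n^d$ is attained on an open set of datasets. Perturbing the weight does remove it. After an arbitrarily small random perturbation, every minimiser of every dataset has at most $(d+1)n$ neurons, while no smooth, positively curved weight can guarantee fewer than $d(n-d+1)$.

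## 1 Introduction

Regularised training of an infinitely wide shallow network is a convex problem over measures. Its relevance to finite networks depends on how many neurons its solutions use. The Representer Theorem provides one solution with at most $n$ neurons, where $n$ is the sample size [Bac17]. It does not bound the others, and a training algorithm need not select the sparse one.

De Dios and Bruna [dDB20] obtained a bound that holds for all solutions. They placed weight decay, and a data-dependent regulariser derived from label noise [BGVV19], in one family indexed by a convex weight $w$ on the hidden parameters. The inputs cut the parameter space into cells, and strict convexity merges the neurons of equal sign within a cell. The resulting bound is of order $n^d$ and is the same for the whole family.

This leaves a basic question about the family: *are some of its weights sparser than others?* A parameter count suggests that the cell bound is far too large. Each neuron of a minimiser imposes one equation on the inputs and the dual variables, which together have only $(d+1)n$ degrees of freedom.

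We show that this count is correct for a randomly perturbed weight. For both standard weights it fails by the largest possible order.

| Weight | Datasets | Largest width of a minimiser | Theorem |
|---|---|---|---|
| Label noise | worst case, neurons at the bulk | $\Theta_d(n^d)$ | 3.1 |
| Weight decay | worst case | between $\lfloor n/(17d)\rfloor^d$ and $4(en/d)^d$ | 4.1 |
| Weight decay, $d\ge9$ | an open set | $\Theta_d(n^d)$ for odd $d$, $\Omega_d(n^{d-1})$ for even $d$ | 4.2 |
| Randomly perturbed | all at once | at most $(d+1)n$ | 5.1 |
| Any smooth, positively curved | worst case | at least $d(n-d+1)$ | 5.2 |

The lower bounds of order $n^d$ share a mechanism. We arrange a $d$-dimensional grid of neurons on which $\nabla w$ is exactly a sum of a few ridge functions. A grid with $m^d$ points can then be certified by $O_d(m)$ inputs.

**Related Work:** The closest results are the upper bounds of [dDB20] and of Del Grande, Brune and Carioni [DBC26], who use dual certificates and also give sufficient conditions for uniqueness. Liang, Jacobs and Montúfar [LJM26] prove a collapse onto finitely many directions for SGD. Mishkin and Pilanci [MP23] describe the weight-decay solution set as a polytope. Kim, Mishkin and Pilanci [KMP24] use the dual problem to construct non-unique interpolants, in contrast with the univariate uniqueness theorem of [BF23] for networks with a free skip connection. We know of no published lower bound of the order of the number of cells, nor of a linear upper bound valid for all multivariate datasets.

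Several of our tools come from elsewhere. Writing a gated linear unit as a difference of ReLUs is familiar from work on gated networks [FMS19, MSP22]. Circles in orthogonal planes are Lenz's construction for unit distances [Erd60]. Theorem 5.1 follows the principle of Bernard and Contreras [BC08], that a generic perturbation limits the number of minimisers throughout a finite-dimensional family of problems.

## 2 Preliminaries

### 2.1 Weighted Variation Norms

Let $X=(x_1,\dots,x_n)$ be inputs in $\mathbb R^d$ with labels $y\in\mathbb R^n$. Put $\tilde x=(x,1)$ and
$$\Phi_X(\theta)=\big(\langle\tilde x_i,\theta\rangle_+\big)_{i\le n},\qquad \theta\in\mathbb R^{d+1}.$$
A *weight* is a continuous, non-negative, 1-homogeneous function $w$ on $\mathbb R^{d+1}$. We study the problem
$$\min_\nu\int w\,d|\nu|\quad\text{s.t.}\quad\int\Phi_X\,d\nu=y \tag{1}$$
over finite signed measures on $\mathcal S=\{\theta\in\mathbb S^d:w(\theta)>0\}$. The *width* of $\nu$ is the cardinality of its support. For a data-independent weight, $N_w(n,d)$ denotes the largest width of a minimiser over datasets of at most $n$ points.

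Weight decay, or the variation norm, corresponds to $w_2(\theta)=|\theta|$. The label-noise weight of [dDB20] is, up to a constant factor,
$$w_b(\theta)=|\Phi_X(\theta)|.$$
We use this weight as it is defined there. Optimising the regulariser of [BGVV19] over rescalings gives an additional factor that depends on the set of active inputs, and we make no claim about that variant.

Following [dDB20], a convex weight is *effectively strictly convex* if $w(\theta+\theta')=w(\theta)+w(\theta')$ only for proportional $\theta,\theta'$. A neuron $\theta$ is *at the bulk* if $\Phi_X$ is injective near $\theta$.

### 2.2 Dual Certificates and the Cell Bound

For $\lambda\in\mathbb R^n$ let $g_\lambda=\langle\lambda,\Phi_X\rangle$. We call $g_\lambda$ a *certificate* if $|g_\lambda|\le w$ on $\mathcal S$, and call the points of equality its *contacts*. The following standard fact also holds when $\mathcal S$ is replaced by a closed subset of it.

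**Lemma 2.1.** *A feasible $\nu$ minimises (1) if and only if, for some certificate $g$, the parts $\nu^\pm$ are concentrated on $\{g=\pm w\}$. The same certificate then works for every minimiser.*

Hence, if a certificate equals $w$ at $N$ points, the sum of the Dirac masses at these points is a minimiser of width $N$ for the labels it produces.

The hyperplanes $\tilde x_i^\perp$ define at most $2\sum_{i\le d}\binom{n-1}{i}$ closed cells [Cov65], and $g$ is linear on each. Two contacts of equal sign in one cell therefore satisfy $w(\theta+\theta')\geq w(\theta)+w(\theta')$. For an effectively strictly convex weight they must coincide, which gives the cell bound
$$N_w(n,d)\le 4(en/d)^d\qquad(n\ge d). \tag{2}$$
The same bound holds for the bulk neurons of a $w_b$-minimiser. Indeed, equality in the triangle inequality gives $\Phi_X(\theta')=c\,\Phi_X(\theta)$ with $c>0$, so $\Phi_X$ is constant on the segment from $\theta$ to $\theta'/c$.

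Worst-case widths are unchanged for the penalised objective $\frac12|\int\Phi_X\,d\nu-y|^2+\alpha\int w\,d|\nu|$ with $\alpha>0$. Its minimisers solve (1) for their fitted values. Conversely, a solution of (1) with certificate $g_\lambda$ minimises it for the labels $y+\alpha\lambda$.

### 2.3 Homogenised Bumps

Let $\beta$ be continuous, piecewise linear and compactly supported on $\mathbb R$, with slope jumps $a_\tau$ at the points $\tau$. Then $\beta(t)=\sum a_\tau(t-\tau)_+=\sum a_\tau(\tau-t)_+$ and $\sum a_\tau=0$. Consequently, for linear forms $h$ and $\ell$,
$$|h|\,\beta(\ell/h)=\sum_\tau a_\tau(\ell-\tau h)_+, \tag{3}$$
where the left side is read as $0$ when $h=0$.

In all constructions the dimension and the grid are fixed first, and $\epsilon>0$ is then taken small. Constants in $O(\epsilon)$ may depend on the dimension and the grid. All lemmas are proved in the Appendix.

## 3 The Label-Noise Weight Attains the Cell Bound

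**Theorem 3.1.** *For all $d,m\ge1$ there is a dataset of at most $25m\binom{d+5}{6}$ points for which (1), with $w=w_b$, has a minimiser of width at least $m^d$. Every neuron of every minimiser for this dataset is at the bulk.*

Since the inputs determine the weight, we can place them so that $w_b$ agrees to first order with a polynomial on a grid. The first step is one-dimensional. Put $J=7m$ and
$$T^0=\big\{j+\tfrac12,\ \ j+\tfrac12\pm\tfrac1{\sqrt8}\ :\ j=0,\dots,J\big\}.$$
We call the points $j+\frac12$ the *middle knots*.

**Lemma 3.2.** *Let $c\in\mathbb R$. For small $\epsilon$, the non-middle knots of $T^0$ can be moved by $O(\epsilon)$ to give a set $T$ such that*
$$q(t)=\sum_{\tau\in T}\frac{(t-\tau)_+^2}{(1-\epsilon\tau)^2}$$
*has the same value and derivative as $t^3+\epsilon^2ct^6$ at $t=1,\dots,J$.*

*Proof of Theorem 3.1.* **The inputs.** Let $\mathcal K=\{(k',1):k'\in\mathbb Z_{\ge0}^{d-1},\ |k'|_1\le6\}$, a set of size $\binom{d+5}6$. By Newton interpolation, a form of degree six that vanishes on $\mathcal K$ is zero. By duality, the powers $(k\cdot u)^6$, $k\in\mathcal K$, span all such forms. So for $C(u)=\sum_{k\in\mathcal K}(k\cdot u)^3$ we may write $C^2/4=\sum_kc_k(k\cdot u)^6$. Let $T_k$ and $q_k$ be given by Lemma 3.2 with $c=c_k$.

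Write $\theta=(h,U)\in\mathbb R\times\mathbb R^d$, and take the data vectors
$$\xi_0=(1,0),\qquad \xi_{k,\tau}=\frac{(-\epsilon\tau,\,k)}{1-\epsilon\tau}\quad(k\in\mathcal K,\ \tau\in T_k).$$
There are $1+3(J+1)|\mathcal K|\le25m|\mathcal K|$ of them. In each, the first and last coordinates sum to one, so an invertible linear map brings them all to the form $(x,1)$. Applying its inverse transpose to $\theta$ preserves $\Phi_X$. By homogeneity we may therefore check certificates in the present coordinates.

The function $W(u)=w_b(1,\epsilon u)$ is convex and differentiable, and $W^2=1+\epsilon^2\sum_kq_k(k\cdot u)$. By our choice of knots, $W$ has the same value and gradient as $P=1+\epsilon^2C/2$ at every point of
$$\Gamma=\{u\in\mathbb Z^d:1\le k\cdot u\le J\text{ for all }k\in\mathcal K\}\supseteq\{1,\dots,m\}^d.$$

**The certificate.** Let $\delta=\epsilon^{3/2}$, and let $\ell_j$ be the tangent line of $\epsilon^2t^3/2$ at $j$. Define a continuous piecewise linear function $\beta_k$ with breakpoints in $T_k$ as follows. It equals $\delta+\ell_j$ on the knot interval containing $j$, for $j=1,\dots,J$. It vanishes at the middle knots and outside $[\frac12,J+\frac12]$. By (3),
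$$g(h,U)=(1-|\mathcal K|\delta)\,h_++|h|\sum_k\beta_k\Big(\frac{k\cdot U}{\epsilon h}\Big)$$
has the form $g_\lambda$. It is non-negative for small $\epsilon$. We compare it with $w_b$ in three cases.

(i) Suppose $h\le0$ and $g\ne0$. Then $h<0$ and some $k\cdot U/(\epsilon h)$ is at most $J+\frac12$. The last knot of $T_k$ gives $w_b\ge\epsilon|h|/3$, whereas $g=O(\delta|h|)$. Hence $g<w_b$.

(ii) Suppose $\theta=(1,\epsilon u)$ and some $k\cdot u$ is more than $\frac15$ away from $\{1,\dots,J\}$. Since $(\frac12-\frac15)\sqrt8<0.9$, that summand is at most $0.9\,\delta$. The others are at most $\delta+O(\epsilon^2)$. Hence $g<1\le w_b$.

(iii) Suppose $\theta=(1,\epsilon u)$ and each $k\cdot u$ is within $\frac15$ of some $j_k\in\{1,\dots,J\}$. Whenever $k,k+e_i\in\mathcal K$, the integer $j_{k+e_i}-j_k-j_{e_d+e_i}+j_{e_d}$ has absolute value at most $\frac45$, so it is zero. By induction on $|k|_1$, there is $u^*\in\Gamma$ with $j_k=k\cdot u^*$ for all $k$. Since $\beta_k\le\delta+\ell_j$ on $[j-\frac12,j+\frac12]$,
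$$g(1,\epsilon u)\le P(u^*)+\nabla P(u^*)\cdot(u-u^*)\le W(u).$$
The second inequality is convexity of $W$. Both are equalities at $u=u^*$.

Thus $g$ is a certificate that equals $w_b$ on at least $m^d$ rays. Every contact falls under case (iii). There $\xi_0$ and the first vector of each family $k$ are strictly active. These vectors span $\mathbb R^{d+1}$, so the contact is at the bulk. Lemma 2.1 completes the proof. ∎

## 4 Weight Decay Attains the Cell Bound, Even on Open Sets

For weight decay the weight is fixed, and the coincidences have to come from the geometry of the sphere.

**Theorem 4.1.** *For all $n\ge d\ge1$,*
$$\Big\lfloor\frac n{17d}\Big\rfloor^d\le N_{w_2}(n,d)\le4\Big(\frac{en}d\Big)^d.$$

**Theorem 4.2.** *Let $d\ge9$ and $n\ge168d^2$, and let $d'$ be the largest odd integer not exceeding $d$. There is a non-empty open set of datasets $(X,y)\in\mathbb R^{nd}\times\mathbb R^n$ on which (1), with $w=w_2$, has a minimiser of width at least $\lfloor n/(12d^2)\rfloor^{d'}$.*

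**Ridge designs.** Let $\Gamma=\prod_{i\le d}\{1,\dots,m_i\}$, with all $m_i\le m$. Let $\mathcal K$ consist of all coordinate vectors $e_i$ and some of the vectors $e_i\pm e_j$, $i<j$. Denote by $\mathcal E$ the space of maps $v:\Gamma\to\mathbb R^{d+1}$ of the form $v_u=\sum_{k\in\mathcal K}p_k(k\cdot u)$, with arbitrary profiles $p_k$.

A *step* is a function $\mathbf 1[k\cdot u>\tau]$ on $\Gamma$, with $k\in\mathcal K$ and $\tau+\frac12\in k\cdot\Gamma$. There are at most $2m|\mathcal K|$ steps, and with vector coefficients they span $\mathcal E$.

**Definition 4.3.** A *design* is a map $v\in\mathcal E$ with $|v_u|=1$ for all $u$. A family of designs $v^\epsilon$ is *regular* if
$$v_u^\epsilon=v_*+\epsilon A(u-u_0)+O(\epsilon^2)$$
for some $v_*\in\mathbb S^d$, $u_0\in\mathbb R^d$ and injective linear map $A:\mathbb R^d\to v_*^\perp$.

**Lemma 4.4 (Realisation).** *Let $v^\epsilon$ be regular and $\epsilon$ small. For a suitable rotation $v$ of $v^\epsilon$, there are at most $1+4md+4m|\mathcal K|$ distinct inputs and a certificate $g$ for $w_2$ such that:*

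1. *the contacts of $g$ are exactly the $|\Gamma|$ distinct points $v_u$, and $g(v_u)=1$;*
2. *no $v_u$ lies on a hyperplane $\tilde x_i^\perp$;*
3. *each pattern $u\mapsto\mathbf 1[\langle\tilde x_i,v_u\rangle>0]$ is a step or zero, and every step occurs.*

*Proof of Theorem 4.1.* The upper bound is (2). For the lower bound, let $R_i(t)$ be the rotation by the angle $t$ in the coordinate plane $(i,i+1)$, for $i=1,\dots,d$. Put $v_*=(1,\dots,1)/\sqrt{d+1}$ and
$$F(t)=\prod_{i\text{ even}}R_i(t_i)\prod_{i\text{ odd}}R_i(t_i)\;v_*\ \in\mathbb S^d.$$
Within each product the planes are disjoint. Every coordinate of $F$ is therefore a sum of constants, sinusoids in one variable, and products of sinusoids in two consecutive variables. By the product-to-sum formulas, $F$ is a sum of functions of $t_i$ and $t_i\pm t_{i+1}$, which are at most $3d$ linear forms.

The partial derivatives of $F$ at zero are $(e_{i+1}-e_i)/\sqrt{d+1}$, and these are independent. So $v_u^\epsilon=F(\epsilon u)$ is a regular family of designs on $\{1,\dots,m\}^d$. Lemmas 4.4 and 2.1 give a minimiser of width $m^d$ with at most $1+16md\le17md$ inputs. ∎

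**Persistence under perturbation of the data.** The $m^d$ equations $|v_u|=1$ are highly redundant. They continue to hold for nearby datasets if this redundancy is stable in the following sense.

**Definition 4.5.** A *flex* of a design $v$ is a map $\dot v\in\mathcal E$ with $\langle v_u,\dot v_u\rangle=0$ for all $u$. The design is *unobstructed* if there is a smooth map $\Psi$ from a neighbourhood of $0$ in some $\mathbb R^p$ to $\mathcal E$ such that all values of $\Psi$ are designs, $\Psi(0)=v$, and the image of $d\Psi(0)$ contains every flex.

**Lemma 4.6 (Persistence).** *In Lemma 4.4, suppose that $v$ is unobstructed. Then for every*
$$n\ge1+4md+4m|\mathcal K|+2m(d+1)|\mathcal K|$$
*there is a non-empty open set of $n$-point datasets having a $w_2$-minimiser of width at least $|\Gamma|$.*

To obtain an unobstructed design, we replace the path of rotations used above by a graph without leaves. Let $d=2K-1$ with $K\ge5$. Take a cycle on $K-1$ vertices and add one chord. This is a simple graph with $K$ edges and all degrees equal to two or three.

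Assign one real coordinate to each of the $2K$ half-edges. A vertex $l$ of degree $r$ carries an angle $s_l$, and its half-edges have coordinates
$$\gamma_l(s_l)=K^{-1/2}\big(\cos(s_l+\pi i/r)\big)_{i=0}^{r-1}.$$
This is a circle with $|\gamma_l|^2=r/(2K)$. Each edge $j$ carries an angle $\phi_j$. If its ends have angles $s,t$ and its half-edges have coordinates $a(s),b(t)$, set
$$\rho_j=a(s)+\mathrm i\,b(t),\qquad z_j=e^{\mathrm i\phi_j}\rho_j,\qquad F=(z_1,\dots,z_K)\in\mathbb C^K=\mathbb R^{d+1}. \tag{4}$$
Then $|F|=1$ and $F$ depends on $d$ angles. Let $\mathcal K$ consist of the $d$ coordinates and the $4K$ forms $\phi_j\pm s_l$, where $l$ is an end of $j$.

**Lemma 4.7.** *Let $d\ge9$ be odd and $m\ge14$. For a suitable base point $\omega^0$, the designs $v_u^\epsilon=F(\omega^0+\epsilon u)$ on $\{1,\dots,m\}^d$ form a regular family and are unobstructed for small $\epsilon$. The same holds in dimension $d+1$ for*
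$$\big(\cos(\epsilon/2)\,v^\epsilon_u,\ \pm\sin(\epsilon/2)\big)$$
*on $\{1,\dots,m\}^d\times\{1,2\}$, with the new coordinate vector added to $\mathcal K$.*

*Proof of Theorem 4.2.* Take $m=\lfloor n/(12d^2)\rfloor\ge14$ and the design of Lemma 4.7 in dimension $d$. It has at least $m^{d'}$ points, and $|\mathcal K|\le4d$. The sample size required by Lemma 4.6 is at most $8md^2+28md+1\le12md^2\le n$. ∎

**Consequences for the linear program:** The neurons constructed for Theorem 4.1 have distinct hinge hyperplanes, so the function they compute cannot be written with fewer neurons. The minimisers form a polytope of dimension at least $m^d-n$, and every point of its relative interior has width $m^d$.

The linear program in [dDB20], which has one variable for each optimal neuron, can thus need order $n^d$ variables to describe all solutions. That paper also asks when its $\ell_1$ and $\ell_0$ versions have the same minimisers. By Theorem 4.2, no condition that holds for almost every dataset can guarantee this in general.

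## 5 Randomly Perturbed Weights Have Sparse Minimisers

Fix smooth functions $\chi_1,\chi_2,\ldots:\mathbb S^d\to[0,1]$, none identically zero, with the following property. For every point and every neighbourhood of it, some $\chi_l$ equals one at the point and is supported in the neighbourhood. Bump functions attached to a countable base give such a sequence.

Given $\eta>0$ and independent variables $t_l$, uniform on $[-1,1]$, put
$$G=\sum_l\delta_lt_l\chi_l,\qquad\delta_l=\eta\,2^{-l}/\|\chi_l\|_{C^{l+2}}.$$
Then $G$ is smooth and $\|G\|_{C^2}\le\eta$.

**Theorem 5.1.** *Let $w_0$ be a data-independent weight, or the weight $w_b$, and let $w(\theta)=w_0(\theta)\,e^{G(\theta/|\theta|)}$. Almost surely, for every $n$ and every dataset of $n$ points, every minimiser of (1) has width at most $(d+1)n$.*

The dataset may be chosen after $G$ is known.

*Proof.* Let $r=(d+1)n+1$. A minimiser of width at least $r$ gives a certificate with $r$ distinct contacts. Choose $\chi_{l_1},\dots,\chi_{l_r}$ with disjoint supports in $\mathcal S$, such that each set $B_j=\{\chi_{l_j}=1\}$ contains a contact. There are countably many choices of $n$ and of these indices, so it suffices to show that each choice occurs with probability zero.

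Condition on the remaining variables $t_l$, and let $w'$ be the weight obtained by setting $t_{l_1},\dots,t_{l_r}$ to zero. On $B_j$ we have $w=w'\exp(\delta_{l_j}t_{l_j})$. Hence
$$\exp(\delta_{l_j}t_{l_j})=\max_{\theta\in B_j}\frac{|\langle\lambda,\Phi_X(\theta)\rangle|}{w'(\theta)},\qquad j=1,\dots,r.$$
The right sides define a locally Lipschitz map of $(X,\lambda)$, on the open subset of $\mathbb R^{(d+1)n}$ where $w_0$ is positive on every $B_j$. Its image in $\mathbb R^r$ has measure zero. The vector of left sides has a density, so almost surely it avoids this image. ∎

Call a data-independent weight *smooth and positively curved* if, away from the origin, it is positive and $C^\infty$ with positive semidefinite Hessian of rank $d$. Such weights are effectively strictly convex. For small $\eta$, the perturbation $w_2e^G$ is one of them. Within this class, Theorem 5.1 is asymptotically optimal up to the factor $1+1/d$.

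**Theorem 5.2.** *Every smooth and positively curved weight satisfies $N_w(n,d)\ge d(n-d+1)$ for $n\ge d$.*

*Proof.* The weight is the support function of a convex body $\mathcal C$ which contains $0$ in its interior and has a smooth boundary of positive curvature [Sch14, §2.5]. For vectors $z_1,\dots,z_n$, the function $\sum_i\langle z_i,\theta\rangle_+$ is the support function of the set of their subset sums.

It therefore suffices to find $n$ vectors with positive last coordinate whose subset sums lie in $\mathcal C$, with $d(n-d+1)$ distinct sums on $\partial\mathcal C$. The vectors are then positive multiples of lifted inputs, the function above is a certificate, and the outer normals at those sums are distinct contacts.

Choose $p^*\in\partial\mathcal C$ with positive last coordinate, such that the last coordinate is not identically zero on the tangent space $T$. For $(\sigma,\zeta)\in\mathbb R\times T$ put $\iota(\sigma,\zeta)=-\epsilon^2\sigma p^*+\epsilon\zeta$. For bounded $(\sigma,\zeta)$ and small $\epsilon$, the condition $p^*+\iota(\sigma,\zeta)\in\mathcal C$ reads $\sigma\ge\psi_\epsilon(\zeta)$. Here $\psi_\epsilon(\zeta)$ is smooth in $(\epsilon,\zeta)$, and $\psi_0(\zeta)=|\zeta|^2/2$ for a suitable inner product on $T$.

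Take a basis $\zeta_1,\dots,\zeta_d$ of $T$ whose first $d-1$ vectors have pairwise negative inner products, and whose last is a unit vector orthogonal to them. After an orthogonal map of $T$, all of them have positive last coordinate. Set $\zeta_0=0$ and
$$a_i=(|\zeta_i|^2/2,\ \zeta_i)\quad(0\le i<d),\qquad p_j=(j^2/2,\ j\zeta_d)\quad(0\le j\le n-d).$$
For $I\subseteq\{1,\dots,d-1\}$ and $I'\subseteq\{1,\dots,n-d\}$, the point $p_0+\sum_Ia_i+\sum_{I'}(p_j-p_{j-1})$ has
$$\sigma-\psi_0(\zeta)=-\sum_{i<i'\in I}\langle\zeta_i,\zeta_{i'}\rangle+\sum_{j\in I'}\big(j-\tfrac12\big)-\tfrac12|I'|^2\ \ge0.$$
Equality holds exactly when $|I|\le1$ and $I'$ is an initial segment, that is, at the $d(n-d+1)$ points $p_j+a_i$.

For each $j$, the $d$ equations placing $p_j+a_i$ on the graph of $\psi_0$ have independent gradients $(1,-j\zeta_d-\zeta_i)$ with respect to $p_j$. By the implicit function theorem we may move $p_j$ by $O(\epsilon)$ so that they hold for $\psi_\epsilon$. The strict inequalities persist.

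Now take the $n$ vectors $p^*+\iota p_0$, $\iota a_i$ for $1\le i<d$, and $\iota(p_j-p_{j-1})$ for $1\le j\le n-d$. Their last coordinates are positive. The subset sums containing the first vector were just examined. The others are $O(\epsilon)$, and so lie inside $\mathcal C$. ∎

## 6 Conclusions

Effective strict convexity guarantees finitely many neurons, but their worst-case number depends strongly on the weight. It is of order $n^d$ for weight decay and for the label-noise weight, and at most $(d+1)n$ after an arbitrarily small random perturbation of either. For weight decay, the wide minimisers also survive perturbations of the data.

Our open-set result does not cover $2\le d\le8$, and it loses one power of $n$ for even $d$. We do not know whether Theorem 3.1 can hold on an open set of datasets. It would also be useful to have an explicit, easily computed weight with the guarantee of Theorem 5.1.

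## A Additional Proofs

### Proof of Lemma 2.1

For a certificate $g_\lambda$ and a feasible $\nu$,
$$\langle\lambda,y\rangle=\int g_\lambda\,d\nu\le\int w\,d|\nu|,$$
with equality exactly when $\nu^\pm$ are concentrated on $\{g_\lambda=\pm w\}$. It remains to find a certificate for which $\langle\lambda,y\rangle$ is the optimal value.

As a function of the labels, the optimal value is a seminorm on the space of feasible labels. At $\Phi_X(\theta)$ it is at most $w(\theta)$. By Hahn–Banach, some $\lambda$ is dominated by this seminorm and agrees with it at $y$. ∎

### Proof of Lemma 3.2

The nodes $\frac12$ and $\frac12\pm\frac1{\sqrt8}$ have mean $\frac12$ and variance $\frac1{12}$. Their average therefore integrates quadratics exactly on $[0,1]$; this is Chebyshev's three-point rule. For $\epsilon=0$, $T=T^0$ and $t\in\{1,\dots,J\}$, we get
$$q(t)=3\int_0^t(t-\tau)^2d\tau=t^3,\qquad q'(t)=6\int_0^t(t-\tau)\,d\tau=3t^2.$$
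Treat the two non-middle knots $\tau_j<\tau_j'$ of each interval $(j-1,j)$, $1\le j\le J$, as unknowns. The Jacobian of $(q(j),q'(j))_{j\le J}$ is block triangular, with diagonal blocks
$$-2\begin{pmatrix}j-\tau_j&j-\tau_j'\\1&1\end{pmatrix}.$$
These are invertible, so the implicit function theorem applies, with $\epsilon$ as the parameter. ∎

### Proof of Lemma 4.4

Write $v=v^\epsilon$. Choose a linear map $B$ with $Bv_*=0$ and $BA=I$. Put $h(\theta)=\langle v_*,\theta\rangle$ and $U(\theta)=u_0+B\theta/(\epsilon h(\theta))$. Then $U(v_u)=u+O(\epsilon)$. The function $h\cdot(k\cdot U-\tau)$ is linear in $\theta$, and we write it as $\langle\xi_{k,\tau},\theta\rangle$. The sets
$$Q_u=\{\theta\in\mathbb S^d:h>0,\ |U-u|_\infty\le\tfrac15\},\qquad u\in\Gamma,$$
are compact and disjoint.

*Masks.* Let $\beta_i$ equal one within distance $\frac1{10}$ of $\{1,\dots,m_i\}$, vanish at distance at least $\frac15$, and be linear in between. Set
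$$g_0=\frac12h_++\frac{|h|}{2d}\sum_{i=1}^d\beta_i(U_i).$$
By (3), this uses at most $1+4md$ ReLUs. On $Q_u$ we have $0\le g_0\le h$, with $g_0=h$ near $v_u$. On the rest of the sphere, $0\le g_0\le1-\frac1{2d}$.

*Gates.* Since the steps span $\mathcal E$, we can write
$$v_u-v_*=\sum_{k,\tau}z_{k,\tau}\mathbf 1[k\cdot u>\tau],\qquad z_{k,\tau}=O(\epsilon).$$
For large $M$, define
$$g(\theta)=g_0(\theta)+\sum_{k,\tau}\Big(\langle M\xi_{k,\tau}+z_{k,\tau},\theta\rangle_+-\langle M\xi_{k,\tau},\theta\rangle_+\Big).$$
This adds at most $4m|\mathcal K|$ ReLUs. On the sphere the sum is $O(\epsilon)$, uniformly in $M$. For small $\epsilon$ it follows that $g>-1$ everywhere and $g<1$ outside the sets $Q_u$.

On $Q_u$ we have $|k\cdot U-k\cdot u|\le\frac25$ and $|k\cdot u-\tau|\ge\frac12$. So $\langle\xi_{k,\tau},\theta\rangle$ has the sign of $k\cdot u-\tau$ and is bounded away from zero. For large $M$ and $\theta\in Q_u$, this gives
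$$g(\theta)=g_0(\theta)+\langle v_u-v_*,\theta\rangle\le\langle v_u,\theta\rangle\le1,$$
and $g(\theta)=1$ exactly at $v_u$. The vectors defining the ReLUs of $g$ thus have properties 1–3.

*Lifting.* The vector $\omega=(d,d-1,\dots,1)$ satisfies $k\cdot\omega>0$ for all $k\in\mathcal K$. Take $\theta_\infty\in\mathbb S^d$ with $h>0$ and with $U$ a large multiple of $\omega$. For large $M$, every vector used above has positive inner product with $\theta_\infty$. Rotate $\theta_\infty$ to the last coordinate vector. Each vector then becomes a positive multiple of some $(x,1)$. Merging repeated inputs completes the proof. ∎

### Proof of Lemma 4.6

*A basis of constraints.* Choose $\mathcal B\subseteq\Gamma$ so that the functionals $\dot v\mapsto\langle v_b,\dot v_b\rangle$, $b\in\mathcal B$, form a basis for the span of all such functionals on $\mathcal E$. Near $v$, the set
$$\mathcal M=\{v'\in\mathcal E:|v'_b|=1\text{ for }b\in\mathcal B\}$$
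is a manifold whose tangent space at $v$ consists of the flexes. The map $\Psi$ takes values in $\mathcal M$ and is a submersion at $0$. Hence
$$\text{every }v'\in\mathcal M\text{ near }v\text{ is a design.} \tag{5}$$
If $\dot v\in\mathcal E$ vanishes on $\mathcal B$, then (5) gives $|v_u+t\dot v_u|=1$ for all $u$ and all small $t$, so $\dot v=0$. Restriction to $\mathcal B$ is therefore injective on $\mathcal E$.

*The dataset.* For each step, add $d+1$ new affinely independent inputs close to an input with that pattern. Add further nearby inputs to reach $n$ distinct points, and call the result $X_0$. The certificate of Lemma 4.4 extends with zero coefficients.

Choose small disjoint open caps $O_u\ni v_u$ whose closures avoid all data hyperplanes. For $X$ near $X_0$, the activation patterns on these caps are unchanged. So there is a linear map $L_X:\mathbb R^n\to\mathcal E$ with
$$g_\lambda(\theta)=\langle(L_X\lambda)_u,\theta\rangle\qquad(\theta\in O_u). \tag{6}$$
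The added inputs make $L_{X_0}$ surjective. By (6), the vectors $\Phi_{X_0}(v_b)$, $b\in\mathcal B$, are then independent. Let $\nu_0=\sum_{b\in\mathcal B}\delta_{v_b}$, and let $y_0$ be its labels.

*A restricted problem.* Consider (1) on the compact set $\mathcal S'=\mathbb S^d\setminus\bigcup_{u\notin\mathcal B}O_u$. By Lemma 2.1 and the independence just proved, $\nu_0$ is its unique minimiser at $(X_0,y_0)$.

The vectors $\Phi_{X_0}(\theta)$, $\theta\in\mathcal S'$, span $\mathbb R^n$. Indeed, $\mathcal S'$ contains a neighbourhood of each data hyperplane in the sphere, and these hyperplanes are distinct. A function $g_\lambda$ vanishing on $\mathcal S'$ has no kinks, so $\lambda=0$.

Let $(X,y)\to(X_0,y_0)$ along any sequence. By the spanning property, $\nu_0$ becomes feasible after a correction of norm $o(1)$ on $n$ fixed points of $\mathcal S'$. Restricted minimisers $\nu$ exist by weak-$*$ compactness, and their norms are at most $|\mathcal B|+o(1)$. Every weak-$*$ limit point is a restricted minimiser at $(X_0,y_0)$. Hence $\nu\to\nu_0$.

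Let $g_\lambda$ be a restricted certificate for $\nu$. For $b\in\mathcal B$, the measure $\nu^+$ eventually charges any given neighbourhood of $v_b$. So $g_\lambda$ attains its maximum value $1$ at a point of $O_b$ that tends to $v_b$. By (6), this point equals $(L_X\lambda)_b$ and is the only such point in $O_b$. It is therefore an atom of $\nu^+$.

*Return to the full problem.* Put $v'=L_X\lambda$. Then $v'\in\mathcal M$, and $v'\to v$ by injectivity of the restriction. By (5), eventually every $v'_u$ is a unit vector in $O_u$. By (6), $|g_\lambda|\le1$ on the removed caps, and $g_\lambda(v_u')=1$ for all $u$. So $g_\lambda$ certifies $\nu$ on the whole sphere.

For $u\notin\mathcal B$, the squared norm of the $u$-th entry is constant on $\mathcal M$ near $v'$. Its differential at $v'$ is thus a combination of the differentials of the equations defining $\mathcal M$. Composing with $L_X$ gives
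$$\Phi_X(v_u')=\sum_{b\in\mathcal B}\alpha_{ub}\Phi_X(v_b').$$
For small $t>0$, the measure
$$\nu+t\sum_{u\notin\mathcal B}\Big(\delta_{v_u'}-\sum_b\alpha_{ub}\delta_{v_b'}\Big)$$
is feasible, is certified by $g_\lambda$, and has a positive atom at every $v_u'$. Since the sequence was arbitrary, such a minimiser exists throughout a neighbourhood of $(X_0,y_0)$. ∎

### Proof of Lemma 4.7

*Regularity.* By the product-to-sum formulas, $v^\epsilon\in\mathcal E$. Choose $\omega^0$ so that all half-edge coordinates and their derivatives are non-zero there.

A vector in the kernel of $dF$ preserves each $|\rho_j|^2$ to first order. On each edge it therefore satisfies $aa'\dot s+bb'\dot t=0$. If one vertex component is non-zero, then all are, by connectedness. Going around the cycle then forces a product of ratios, one for each vertex, to equal $\pm1$. At a vertex of degree three the ratio is $\sin(2s+2\pi i/3)/\sin(2s+2\pi i'/3)$ with $i\ne i'$, which is not constant. For generic $\omega^0$ this condition fails, so all vertex components vanish. The edge components then vanish because $\rho_j\neq0$. The family is thus regular.

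*Notation.* We regard functions on the grid as functions of the angles. For an angle $x$, put
$$\partial_xf=f(x+\epsilon)-f(x),\qquad\Lambda_xf=f(x+\epsilon)+f(x-\epsilon)-2\cos\epsilon\,f(x).$$
The kernel of $\Lambda\partial$ is spanned by $1$ and $e^{\pm\mathrm ix}$. Every element of $\mathcal E$ satisfies:

- **(E1)** $\partial_x\partial_{x'}f=0$ for distinct angles $x,x'$, unless they belong to an edge and one of its ends;
- **(E2)** $(\Lambda_\phi-\Lambda_s)\partial_\phi\partial_sf=0$ when $\phi$ belongs to an edge and $s$ to one of its ends.

For small $\epsilon$, the functions $a,b,\partial a,\partial b$ have no zeros on the grid. We also use that the standard solutions $x^pe^{\mathrm ikx}$ of a linear recurrence of order at most $m$ are independent on $m$ consecutive grid points.

Let $\dot v=(\dot z_j)$ be a flex, so that $\sum_j\langle z_j,\dot z_j\rangle=0$ for the real inner product on $\mathbb C$. We determine $\dot v$ in four steps and integrate it in the fifth.

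*Step 1: distinct edges.* For $j\ne j'$, apply $\partial_{\phi_j}\partial_{\phi_{j'}}$ and use (E1):
$$\langle\partial_{\phi_j}z_j,\partial_{\phi_{j'}}\dot z_j\rangle+\langle\partial_{\phi_{j'}}z_{j'},\partial_{\phi_j}\dot z_{j'}\rangle=0.$$
As $\phi_j$ varies, $\partial_{\phi_j}z_j$ spans the plane, while $\partial_{\phi_{j'}}\dot z_j$ does not change. The same holds with $j$ and $j'$ exchanged. For fixed vertex angles, there are therefore unique real $2\times2$ matrices with
$$\partial_{\phi_{j'}}\dot z_j=A_{jj'}\,\partial_{\phi_{j'}}z_{j'},\qquad A_{j'j}=-A_{jj'}^\top.$$
By (E1) and uniqueness, $A_{jj'}$ depends only on the end angles of $j'$. By antisymmetry, it depends only on those of $j$. As the graph is simple, it depends on at most one angle $s$, that of a common end.

Let $t$ be the other end angle of $j'$. Applying $\partial_s\partial_t$ gives $(\partial_sA_{jj'})\,\partial_t\partial_{\phi_{j'}}z_{j'}=0$. These vectors span the plane as $\phi_{j'}$ varies, so $A_{jj'}$ is constant. The blocks $A_{jj'}$ form a skew matrix. After subtracting this infinitesimal rotation, each $\dot z_j$ depends on no edge angle except $\phi_j$.

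*Step 2: a single edge.* Fix $j$, and write $\phi=\phi_j$ and $\rho=a(s)+\mathrm ib(t)$. Write $e^{-\mathrm i\phi}\dot z_j=H+P+\mathrm iQ$, where $H$ is its value at the first grid value of $\phi$, and $P,Q$ are real. For fixed $\phi$, all three are sums of functions of single vertex angles.

The other terms of the flex equation do not involve $\phi$, so $\langle z_j,\dot z_j\rangle$ does not either. Hence $aP+bQ=0$. Differencing in a third vertex angle shows that $P$ and $Q$ do not depend on it, since $a$ and $b$ are non-constant.

Applying $\partial_s\partial_t$ gives $\partial a\,\partial_tP+\partial b\,\partial_sQ=0$. Separating variables, $\partial_tP=-p\,\partial b$ and $\partial_sQ=p\,\partial a$ for a real function $p(\phi)$. In the identity $a(P+pb)=-b(Q-pa)$, the left side is independent of $t$ and the right side of $s$. Both therefore equal a real function $\kappa(\phi)$, and
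$$\dot z_j=e^{\mathrm i\phi}\Big[H+\mathrm i\,p(\phi)\rho+\kappa(\phi)\Big(\frac1a-\frac{\mathrm i}b\Big)\Big].$$
Both $p$ and $\kappa$ vanish at the first grid value of $\phi$.

*Step 3: the equation (E2).* For a function $f(\phi)$ write $\hat f=\partial(e^{\mathrm i\phi}f)$. If $f$ is real and $\Lambda\hat f$ is a multiple of $e^{\mathrm i\phi}$, then $f$ is affine. Indeed, solving the recurrence puts $f$ in the span of $1,\phi,e^{-\mathrm i\phi},e^{-2\mathrm i\phi}$, and reality removes the last two.

Applying (E2) in $(\phi,t)$ to $\dot z_j$ gives
$$-\Lambda\hat p\cdot\partial b-\mathrm i\,\Lambda\hat\kappa\cdot\partial(1/b)+\mathrm i\,\hat\kappa\cdot\Lambda\partial(1/b)=\partial(e^{\mathrm i\phi})\cdot\Lambda_t\partial_tH. \tag{7}$$
We claim that $\partial b$, $\partial(1/b)$ and $\Lambda\partial(1/b)$ are independent on the $m-3\ge11$ available values of $t$. Multiply a vanishing combination by $b(t-\epsilon)b(t)b(t+\epsilon)b(t+2\epsilon)$. This gives a trigonometric polynomial of degree at most five with eleven zeros, so the combination vanishes identically. If $b(t_0)=0$, only the third function has a pole at $t_0+\epsilon$. Of the other two, only the second has poles. This proves the claim.

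By (7), each of $\Lambda\hat p$, $\Lambda\hat\kappa$ and $\hat\kappa$ is a multiple of $e^{\mathrm i\phi}$ on the range where (7) holds. The first two facts make $p$ and $\kappa$ affine on the whole grid. The third forces the slope of $\kappa$ to vanish, so $\kappa=0$.

Let $\tau_j$ be the slope of $p$. Let $\mathcal Dz_j=e^{\mathrm i\phi}(\mathrm i\phi\rho+sa'+\mathrm itb')$ be the velocity of $z_j$ under a common dilation of all angles. It is a sum of ridge functions in the allowed directions. We now have
$$\dot z_j=\tau_j\mathcal Dz_j+e^{\mathrm i\phi}H_j,$$
with $H_j$ a function of the vertex angles alone. By (E1) and (E2), $H_j$ lies in the span of $1,e^{\pm\mathrm is},e^{\pm\mathrm it}$.

*Step 4: the vertices.* Write $H_j=\dot a(s)+\mathrm i\dot b(t)+\beta(t)+\mathrm i\alpha(s)$. Here the four functions are real trigonometric polynomials of degree at most one, and $\alpha,\beta$ have no constant term. Then
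$$\langle z_j,\dot z_j\rangle=\tau_j(saa'+tbb')+a\dot a+b\dot b+a\beta+b\alpha.$$
No other edge involves both $s$ and $t$. Applying $\partial_s\partial_t$ to the flex equation gives $\partial a\,\partial\beta+\partial b\,\partial\alpha=0$. So $\alpha=ca$ and $\beta=-cb$ for a real constant $c$. These terms contribute the infinitesimal rotation $\mathrm icz_j$, which we subtract.

Collect the functions $\dot a,\dot b$ belonging to the vertex $l$ into a vector $\dot\gamma_l$, and let $a_{jl}$ be the coordinate of the half-edge $(j,l)$. The flex equation now separates into
$$s\sum_{j\ni l}\tau_j\,a_{jl}(s)a_{jl}'(s)+\langle\gamma_l(s),\dot\gamma_l(s)\rangle=c_l,\qquad\sum_lc_l=0.$$
The first term is a combination of $se^{\pm2\mathrm is}$, and the second is a trigonometric polynomial of degree at most two. So the first term vanishes.

At a vertex of degree $r$, this is a linear relation among the $r$-th roots of unity with the real coefficients $\tau_j$. For $r=2,3$, all coefficients of such a relation are equal. By connectedness, all $\tau_j$ have a common value.

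Write $\gamma_l=M(\cos s,\sin s)^\top$, where $M^\top M$ is a positive multiple of the identity, and $\dot\gamma_l=\zeta_l+\dot M(\cos s,\sin s)^\top$. Constancy of $\langle\gamma_l,\dot\gamma_l\rangle$ means that $M^\top\zeta_l=0$ and that $M^\top\dot M+\dot M^\top M$ is a multiple of the identity. Hence $\dot M=(\Omega_l+\mu_lI)M$, with $\Omega_l$ skew and $\mu_l$ real.

*Step 5: integration.* Now treat $\Omega_l$, $\mu_l$ and $\zeta_l\in\ker M^\top$ as free parameters. The curves
$$\tilde\gamma_l=e^{\Omega_l}\big((1+\mu_l)\gamma_l+\zeta_l\big)$$
have constant norm and are trigonometric polynomials of degree one. Let $\tilde F$ be built from them as in (4), so that $|\tilde F|$ is constant. For a skew matrix $\Omega$ and a real number $\tau$, put
$$\Psi_u=e^\Omega\,\tilde F\big((1+\tau)(\omega^0+\epsilon u)\big)\big/|\tilde F|.$$
This is a smooth family of designs through $v$. For the parameter direction found in Steps 1–4, the normalisation is stationary because $\sum_lc_l=0$, and the velocity is $\dot v$. So $v$ is unobstructed.

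*The extra dimension.* Regularity holds with the last coordinate of $u_0$ equal to $\frac32$. Put $\alpha=\epsilon/2$. An element of the enlarged space $\mathcal E$ has the form $(V_u\pm Z,\ V_u'\pm Z')$. Here $V,V'$ are ridge sums on the original grid, $Z,Z'$ are constant, and the primed entries are scalars. It is a flex exactly when
$$\cos\alpha\,\langle v_u,V_u\rangle+\sin\alpha\,Z'=0,\qquad\cos\alpha\,\langle v_u,Z\rangle+\sin\alpha\,V_u'=0.$$
Subtracting an infinitesimal rotation makes $Z=0$. Subtracting a variation of $\alpha$ then makes $Z'=0$. The equations now say that $V'=0$ and that $V$ is a flex of $v$. Every flex is therefore a velocity of the family $e^{\Omega'}(\cos\alpha\,\Psi,\pm\sin\alpha)$, in which $\alpha$ and the skew matrix $\Omega'$ also vary. ∎
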